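# Estimating the template of a population of surfaces at a fixed mesh precision

Claude

*Autonomous unpublished manuscript*

**Abstract:** Coulaud and Richard proved that the average of $K$ meshes consistently estimates the mean current of a population of surfaces (the template) as $K\to\infty$ and the mesh precision $\rho$ tends to $0$. We remove the condition $\rho\to0$ for closed connected surfaces whose vertices form a Poisson process. Suppose that the intensity is known and equal to $1/\rho$, that the surfaces have uniform Hölder regularity $\beta>1$, and that the test fields have regularity $\max(1,\beta-1)$. We construct an estimate whose error is at most of order $K^{-1/2}+(\rho^2/K)^{(\beta-1)/(2\beta-1)}$, up to a logarithmic factor. At fixed $\rho$, the exponent of $K$ approaches the optimal value $1/2$ as $\beta$ grows; we do not prove it optimal for a given $\beta$. If the intensity is unknown and only bounded below by $1/\rho$, consistency at fixed $\rho$ still holds, even for $C^1$ surfaces. On sufficiently large Hölder classes, the minimax rate is then $K^{-1/2}+(\rho/\log K)^{\beta/2}$. For arbitrary vertices with spacing $\sqrt\rho$, it is $K^{-1/2}+\rho^{\beta/2}$.

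**Keywords and phrases:** surface statistics, currents, varifolds, template estimation, Poisson processes, minimax rates.

## 1. Introduction

A basic task of Computational Anatomy is to summarize a population of shapes by a template. For surfaces, the currents of Vaillant and Glaunès [15] make this a linear problem. A surface acts on vector fields through their flux, and the template $\mu$ is the expectation of this linear form. The surfaces themselves are not observed, however. Each is known through the finitely many vertices of a mesh.

Coulaud and Richard [7] built a stochastic framework that accounts for this discretization. They average the currents of $K$ meshes of precision $\rho$, an area per face, and project the result on a finite-dimensional space indexed by $N$. Their main result [7, Theorem 2] states that this estimate converges to $\mu$ as $K,N\to\infty$ and $\rho\to0$. It gives no rate, and it leaves open whether many surfaces can compensate for coarse meshes.

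To our knowledge, other work does not answer this question. For completely observed objects, $K^{-1/2}$ is the minimax rate for a kernel mean [14]. Discretization errors of currents are studied in [2]. A single manifold or varifold can be reconstructed from a point sample [1, 4], with an error that vanishes as the sample becomes dense. The closest statistical result is due to Cai and Yuan [5]; see also [12]. They show that a mean function can be estimated from a bounded number of random points per curve. Their curves share a parameter domain, and the design is independent of the curves. Surfaces have no common parametrization. Moreover, the current involves the outer normal, which is not observed and whose sign depends on the whole surface.

In this paper, we show that the precision can stay fixed when the surfaces are closed and connected and their vertices form a Poisson process. Our main result (Theorem 3) concerns a known uniform intensity $1/\rho$, surfaces of uniform regularity $\beta>1$, and test fields of regularity $\max(1,\beta-1)$. Up to a logarithm and the projection error, it gives the bound

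$$
K^{-1/2}+\left(\rho^2/K\right)^{\frac{\beta-1}{2\beta-1}}, \tag{1}
$$

in a stronger norm than that of [7]. Take for instance $\beta=2$. At fixed $\rho$, the bound is $K^{-1/3}$, while the average of the meshes can be inconsistent. The rate $K^{-1/2}$ is reached with about $K^{1/4}$ vertices per surface, while the average can require $K^{1/2}$.

The key step is an exact identity. On a uniformly regular class of surfaces, the current is a polynomial of bounded degree in integrals that do not depend on the orientation. These integrals can be estimated from close pairs of vertices.

We also determine what remains possible under weaker sampling assumptions. With an unknown intensity that is bounded below, consistency at fixed precision holds for all populations of closed connected $C^1$ surfaces (Theorem 4), but the minimax rate on Hölder classes is logarithmic. With arbitrary vertices, the condition $\rho\to0$ is necessary. We find both minimax rates up to constants (Theorem 5).

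Several tools are borrowed. We use the Funk transform [10] and Smolyak's truncation of products [13], in the manner of multi-index Monte Carlo [9]. The doubling of regularity in our bias bound is familiar from quadratic functionals [3]. The Chebyshev weights and the moment matching used for unknown intensities come from the work of Wu and Yang on support size [16].

Section 2 presents the model, the bias of the average of meshes and the polynomial identity. Section 3 constructs the estimates and establishes their rates. Supporting propositions are proved in the Appendix.

## 2. Surface modeling

### 2.1. Representations of surfaces

Let $\mathcal D\subset\mathbb R^3$ be a closed cube. As in [7], let $V_0\subset C^1(\mathcal D)$ be a reproducing kernel Hilbert space and $V=V_0^3$. The inclusion in $C^1$ is continuous, by the closed graph theorem. We assume that $V_0$ contains a non-constant function. Hence some $w_0\in V$ satisfies $\operatorname{div}w_0\ge1$ on a closed ball $\mathcal B$, of radius at most $1$, in the interior of $\mathcal D$.

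Throughout, a *surface* $\mathcal S$ is a compact connected $C^1$ surface without boundary, embedded in the interior of $\mathcal D$. It encloses an open set $\Omega$, and its exterior is connected. We write $\sigma$ for its area measure and $\nu$ for its outer unit normal. Its current $s\in V^*$ is

$$
s(w)=\int_{\mathcal S}\langle w,\nu\rangle\,d\sigma=(\mathcal G1_\Omega)(w),\qquad\text{where}\quad(\mathcal Gf)(w)=\int_{\mathcal D}f\operatorname{div}w. \tag{2}
$$

The operator $\mathcal G:L^1\to V^*$ is bounded, so these currents are uniformly bounded. We denote the norm of $V^*$ by $\|\cdot\|$.

Let $(V^N)$ be increasing finite-dimensional subspaces with dense union in $V$. We write $\Pi_N$ for the orthogonal projection of $V^*$ on the forms whose Riesz representative lies in $V^N$, and $\Pi_\infty$ for the identity.

Let $t=\kappa+\alpha$, with $\kappa\ge0$ an integer and $\alpha\in(0,1]$. The space $\mathrm{Lip}(t)$ consists of the functions with bounded derivatives up to order $\kappa$, those of order $\kappa$ being $\alpha$-Hölder. The *frame* at $x\in\mathcal S$ is a system of orthonormal coordinates $(y,z)\in\mathbb R^2\times\mathbb R$ with origin $x$ and $z$-axis directed by $\nu(x)$.

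Fix $\beta>1$ and $r_0,L>0$, and put $\gamma=\beta-1$. The class $\Theta=\Theta(\beta,r_0,L)$ consists of the surfaces such that, in the frame at each $x\in\mathcal S$,

$$
\Omega\cap B(x,r_0)=\{z<g(y)\}\cap B(x,r_0)
$$

for some $g:\mathbb R^2\to\mathbb R$ with $\|g\|_{\mathrm{Lip}(\beta)}\le L$. Positive constants $c,C$ may change from line to line and depend only on $\mathcal D,V,\beta,r_0,L$. On $\Theta$, every ball of radius $t$ has $\sigma$-measure at most $Ct^2$.

### 2.2. Observation model

Let $(\mathcal S_k,X_k)$, $1\le k\le K$, be independent and identically distributed, where $X_k$ is a finite subset of the surface $\mathcal S_k$. We observe the vertex sets $X_k$, hence any mesh computed from them. The template is $\mu=\mathbb Es_1$, where $s_k$ is the current of $\mathcal S_k$.

The precision $\rho\in(0,1]$ is known. We consider three alternative assumptions. In each, $\rho$ plays the role of an area per vertex.

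**Assumption 1** (Uniform vertices). *Given $\mathcal S_k$, the set $X_k$ is a Poisson process with intensity measure $\rho^{-1}\sigma$.*

**Assumption 2** (Unknown intensity). *There is an unobserved integrable function $\lambda_k\ge1/\rho$ on $\mathcal S_k$ such that, given $(\mathcal S_k,\lambda_k)$, the set $X_k$ is a Poisson process with intensity measure $\lambda_k\sigma$. The joint law of $(\mathcal S_k,\lambda_k)$ is arbitrary.*

**Assumption 3** (Arbitrary vertices). *Every point of $\mathcal S_k$ is within distance $\sqrt\rho$ of $X_k$.*

Unlike [7], we assume neither Gaussian variations nor centered discretization errors. We measure the error of an estimate by

$$
\operatorname{err}(\widehat\mu)=\left(\mathbb E\|\widehat\mu-\mu\|^2\right)^{1/2}.
$$

This dominates the norm $\sup_{\|w\|_V\le1}(\mathbb E|\widehat\mu(w)-\mu(w)|^2)^{1/2}$ used in [7].

Our estimates have the form $\widehat\mu=K^{-1}\sum_k\widehat s_k$, where $\widehat s_k$ is computed from $X_k$ and independent auxiliary randomness. Averaging over that randomness can only reduce the error. Let $\mathbb E_0$ be the expectation given the surface and its intensity. By independence,

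$$
\operatorname{err}(\Pi_N\widehat\mu)\le\|\mu-\Pi_N\mu\|+\mathbb E\|\mathbb E_0\widehat s_1-s_1\|+\left(\frac{\mathbb E\|\widehat s_1\|^2}{K}\right)^{1/2}. \tag{3}
$$

The first term tends to $0$ as $N\to\infty$, and no estimate with values in the range of $\Pi_N$ avoids it. We omit the index $k$ when working with one surface.

### 2.3. Discretization errors

Suppose that each mesh bounds a polyhedron in $\mathcal D$, possibly empty, and that the pairs formed by a surface and its mesh are i.i.d. Let $s_k^\rho$ be the current of the $k$th mesh and $b^\rho=\mathbb Es_1^\rho-\mu$. The estimate of [7] is $\overline\mu^N=\Pi_N(K^{-1}\sum_ks_k^\rho)$.

**Theorem 1** (Error of the average of meshes). *One has*

$$
0\le\operatorname{err}(\overline\mu^N)^2-\|\mu-\Pi_N\mu\|^2-\|\Pi_Nb^\rho\|^2\le C/K.
$$

*If $\mathcal S_k=\partial\mathcal B$, Assumption 1 holds and the polyhedra have their vertices in $X_k$, then $\|b^\rho\|\ge c\rho$.*

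*Proof.* The first claim is the orthogonal decomposition into bias and variance, the currents being bounded by (2).

For the second, let $R$ be the radius of $\mathcal B$. Take a point of $\mathcal B$ at depth at most $R\rho/2$. The plane through it orthogonal to the radius cuts off a cap of area at most $\pi\rho$. With probability at least $e^{-\pi}$, this cap contains no vertex, and the point is then outside the polyhedron. The polyhedron lies in $\mathcal B$ and therefore misses an expected volume of at least $c\rho$. By (2), $-b^\rho(w_0)\ge c\rho$. □

Under the assumptions of [7], its Theorem 1 gives $b^\rho\to0$. So the first claim recovers the consistency theorem of [7] for such meshes, in the stronger norm. The second claim shows that another estimate is needed at fixed precision.

### 2.4. A polynomial formula for currents

We use the following proposition, proved in the Appendix.

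**Proposition 1.** *There is $r\in(0,1)$, depending only on $\Theta$, with the following property. Let $\mathcal R,\mathcal S\in\Theta$, and suppose that every point of $\mathcal R$ is within $r^2$ of $\mathcal S$.*

1. *In the frame of $\mathcal R$ at any of its points, with $Z=[-r,r]^3$, one has $\Omega\cap Z=\{z<g(y)\}\cap Z$, and $\mathcal S\cap Z$ is the graph of $g$. On $[-r,r]^2$, the function $g$ satisfies $|g|\le r/10$, $|\nabla g|\le1/10$ and $\|g\|_{\mathrm{Lip}(\beta)}\le C$.*
2. *The surface $\mathcal S$ lies in the closed $r/5$-neighborhood of $\mathcal R$. Outside this neighborhood, the sets enclosed by $\mathcal S$ and $\mathcal R$ coincide.*

In this situation, we say that $\mathcal R$ *guides* $\mathcal S$.

Put $\eta=r^2/10$. The class $\Theta$ is totally bounded for the Hausdorff distance, so it has an $\eta/10$-net $\mathcal R_1,\dots,\mathcal R_m\in\Theta$. On each $\mathcal R_a$, choose an $\eta$-net $x_{a1},\dots,x_{an}$, with repetitions if necessary. In the frame at $x_{ai}$, let $e_{ai}$ be the vertical unit vector, $Z_{ai}=[-r,r]^3$ and $G_{ai}=[-\eta,\eta]^3$.

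We call $G_{ai}$ a *gate*. A surface *crosses* it if their intersection is a graph over $[-\eta,\eta]^2$ with $|g|\le\eta/2$ and $|\nabla g|\le1/10$. Every $\mathcal S\in\Theta$ has two properties.

* **(G1)** If $\mathcal S$ meets all the gates of $\mathcal R_a$, then $\mathcal R_a$ guides $\mathcal S$. Indeed, $\eta+\sqrt3\eta\le r^2$.
* **(G2)** For some $a$, the surface $\mathcal S$ crosses all the gates of $\mathcal R_a$. Indeed, take $\mathcal R_a$ within Hausdorff distance $\eta/10$ of $\mathcal S$. The graphs given by Proposition 1 pass within $\eta/10$ of the origin and have slope at most $1/10$.

Choose smooth functions $\chi_{ai}$, supported in the interior of $Z_{ai}$, such that $\sum_i\chi_{ai}=1$ on the closed $r/5$-neighborhood of $\mathcal R_a$. Choose also a smooth function $\psi_{ai}(y,z)=\psi^{(1)}(y)\psi^{(2)}(z)$, supported in $G_{ai}$, with $\int\psi^{(1)}=1$ and $\psi^{(2)}=1$ on $[-\eta/2,\eta/2]$.

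Let $\vartheta$ be a smooth odd function equal to $1$ on $[1/2,1]$. For a unit vector $\nu$ and a vector field $f$, set

$$
\mathbf n_{ai}(\nu)=\vartheta(\langle\nu,e_{ai}\rangle)\,\nu,\qquad\mathcal V_{ai}(f)=\int_{\mathcal S}\langle f,\mathbf n_{ai}(\nu)\rangle\,d\sigma.
$$

The function $\mathbf n_{ai}$ is even. So $\mathcal V_{ai}$ depends only on the unoriented varifold of $\mathcal S$, in the sense of [6]. Define numbers $q_{ai}$ and forms $t_a\in V^*$ by

$$
q_{ai}=\mathcal V_{ai}(\psi_{ai}e_{ai}),\qquad t_a(w)=\sum_{i=1}^n\mathcal V_{ai}(\chi_{ai}w). \tag{4}
$$

Finally, consider the polynomials

$$
F_a(q)=\prod_{i=1}^nq_{ai},\qquad\pi_a(q)=F_a(q)\prod_{a'<a}(1-F_{a'}(q)).
$$

They have degree at most one in each variable, and

$$
\sum_a\pi_a=1-\prod_a(1-F_a). \tag{5}
$$

**Theorem 2** (Polynomial formula). *For every $\mathcal S\in\Theta$,*

$$
s=\sum_{a=1}^m\pi_a(q)\,t_a. \tag{6}
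$$

*Proof.* If $\mathcal S$ crosses $G_{ai}$, then $\langle e_{ai},\mathbf n_{ai}(\nu)\rangle\,d\sigma=dy$ there, so $q_{ai}=1$. By (G2) and (5), $\sum_a\pi_a(q)=1$.

If $\pi_a(q)\ne0$, then $\mathcal S$ meets all the gates of $\mathcal R_a$, so $\mathcal R_a$ guides $\mathcal S$. By Proposition 1, $\mathbf n_{ai}(\nu)=\nu$ on $\mathcal S\cap Z_{ai}$ and $\sum_i\chi_{ai}=1$ on $\mathcal S$. Hence $t_a=s$. □

## 3. Template estimation

### 3.1. Approximations

We first replace the tangent planes in (4) by pairs of points. The Funk transform sends a function on the unit sphere to its integrals over great circles. It is a bijection of the smooth even functions [10, Chapter III]. Indeed, it multiplies the harmonics of degree $2j$ by $2\pi(-1)^j4^{-j}\binom{2j}{j}$, whose modulus is of order $(1+j)^{-1/2}$.

Let $\phi_{ai}$ be the inverse Funk transform of $\mathbf n_{ai}$, taken componentwise. Choose $\varphi\in C_c^\infty(0,1)$ with $\int t\varphi(t)\,dt=1$. Then $\Psi_{ai}(v)=\varphi(|v|)\phi_{ai}(v/|v|)$ is smooth, is supported in the unit ball, and satisfies

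$$
\int_{\nu^\perp}\Psi_{ai}(v)\,dv=\mathbf n_{ai}(\nu). \tag{7}
$$

With $M=2\lceil\gamma\rceil$, define the extrapolated kernel

$$
\Psi^\delta_{ai}(v)=\sum_{j=1}^M(-1)^{j-1}\binom Mj(j\delta)^{-2}\,\Psi_{ai}\!\left(\frac v{j\delta}\right).
$$

The normal has regularity $\gamma$, but integration over the surface doubles the order of approximation. The proof is in the Appendix.

**Proposition 2.** *Let $\delta_0=\min(1,r_0)/(4M)$. For $\mathcal S\in\Theta$, a vector field $f\in\mathrm{Lip}(\gamma)$ on $\mathcal D$ and $0<\delta\le\delta_0$,*

$$
\left|\iint_{\mathcal S^2}\langle f(x),\Psi^\delta_{ai}(x'-x)\rangle\,d\sigma(x')\,d\sigma(x)-\mathcal V_{ai}(f)\right|\le C\|f\|_{\mathrm{Lip}(\gamma)}\,\delta^{2\gamma}.
$$

### 3.2. Estimates

Suppose that Assumption 1 holds. Formula (6) involves $p=m(n+1)$ *factors*, namely the $q_{ai}$ and the $t_a$. Assign each vertex independently and uniformly to one factor. Given the surface, this produces $p$ independent Poisson processes $X^\theta$ of intensity $1/(p\rho)$, one for each factor $\theta$ [11, Chapter 5].

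For $\ell\ge0$, let $U_\ell^\theta$ be obtained from the definition (4) of $\theta$ by replacing each $\mathcal V_{ai}(f)$ with

$$
(p\rho)^2\sum_{x,x'\in X^\theta,\ x\ne x'}\langle f(x),\Psi^\delta_{ai}(x'-x)\rangle,\qquad\delta=\delta_0\,\rho\,2^{-\ell}. \tag{8}
$$

Set $D_0^\theta=U_0^\theta$ and $D_\ell^\theta=U_\ell^\theta-U_{\ell-1}^\theta$ for $\ell\ge1$. Let $\Lambda$ be the least nonnegative integer such that

$$
2^{(2\gamma+1)\Lambda}\ge\rho^{2\gamma}\sqrt K. \tag{9}
$$

Expand (6) into monomials. Each is, up to sign, a product $\theta_1\cdots\theta_j$ of distinct factors, exactly one of which is in $V^*$. We define $\widehat s$ by replacing every such product with

$$
\sum_{\ell_1+\dots+\ell_j\le\Lambda}D^{\theta_1}_{\ell_1}\cdots D^{\theta_j}_{\ell_j}. \tag{10}
$$

The template estimate is $\widehat\mu=K^{-1}\sum_k\widehat s_k$. It is a finite sum of Dirac currents located at the observed vertices.

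### 3.3. Consistency at a fixed precision

**Theorem 3** (Polynomial rate). *Suppose that Assumption 1 holds and that $\mathcal S_1\in\Theta$ almost surely. Suppose also that $V_0\subset\mathrm{Lip}(\beta-1)$, which is automatic for $\beta\le2$. Then, for all $K\ge1$, $N\le\infty$ and $\rho\in(0,1]$,*

$$
\operatorname{err}(\Pi_N\widehat\mu)\le\|\mu-\Pi_N\mu\|+C\left[\frac1{\sqrt K}+\left(\frac{\rho^2}K\right)^{\frac{\beta-1}{2\beta-1}}\right]\log^p\!\left(e+K\rho^{4(\beta-1)}\right).
$$

*In particular, the estimate is consistent as $K,N\to\infty$, uniformly in $\rho$. Moreover, $\operatorname{err}(\widehat\mu)\le CK^{-1/2}$ whenever $\rho\le K^{-1/(4(\beta-1))}$.*

*Proof.* Fix the surface and a factor $\theta$. For scalar factors, $\|\cdot\|$ denotes the absolute value.

By the Mecke formula [11, Chapter 4], the expectation of (8) is the double integral of Proposition 2. By the closed graph theorem, $\|\chi_{ai}w\|_{\mathrm{Lip}(\gamma)}\le C\|w\|_V$. Hence $\|\mathbb E_0U_\ell^\theta-\theta\|\le C\rho^{2\gamma}4^{-\gamma\ell}$. It follows that

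$$
\sum_{\ell\ge0}\mathbb E_0D_\ell^\theta=\theta,\qquad\|\mathbb E_0D_0^\theta\|\le C,\qquad\|\mathbb E_0D_\ell^\theta\|\le C\rho^{2\gamma}4^{-\gamma\ell}\quad(\ell\ge1). \tag{11}
$$

Next, put $\tau=p\rho$. Let $\Xi$ be the number of ordered pairs of distinct points of $X^\theta$ at distance at most $M\delta$. Then $\|U_\ell^\theta\|\le C\tau^2\delta^{-2}\Xi$. The Mecke formula gives $\mathbb E_0\Xi\le C\tau^{-2}\delta^2$ and

$$
\mathbb E_0\Xi^2=(\mathbb E_0\Xi)^2+4\tau^{-3}\int_{\mathcal S}\sigma(\overline B(x,M\delta))^2\,d\sigma(x)+2\,\mathbb E_0\Xi.
$$

Therefore $\mathbb E_0\|U_\ell^\theta\|^2\le C(1+\tau+\tau^2\delta^{-2})\le C4^\ell$, and

$$
\left(\mathbb E_0\|D_\ell^\theta\|^2\right)^{1/2}\le C2^\ell. \tag{12}
$$

Consider now the sum (10). Its factors use independent processes. By (11), the expectations of its terms, summed over all multi-indices, converge absolutely to $\theta_1\cdots\theta_j$. An omitted multi-index has at least one positive entry, and at most $(t+1)^{p-1}$ multi-indices have sum $t$. Since the number of monomials is bounded,

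$$
\|\mathbb E_0\widehat s-s\|\le C\rho^{2\gamma}\sum_{t>\Lambda}(t+1)^{p-1}4^{-\gamma t}\le C(\Lambda+1)^p\rho^{2\gamma}4^{-\gamma\Lambda}.
$$

Similarly, (12), independence and Minkowski's inequality give

$$
\left(\mathbb E_0\|\widehat s\|^2\right)^{1/2}\le C(\Lambda+1)^p2^\Lambda.
$$

By (9), the last two terms of (3) are thus at most $C(\Lambda+1)^p2^\Lambda/\sqrt K$. The minimality of $\Lambda$ gives

$$
2^\Lambda\le1+2\left(\rho^{2\gamma}\sqrt K\right)^{1/(2\gamma+1)},\qquad\Lambda+1\le C\log(e+K\rho^{4\gamma}).
$$

Substituting $\gamma=\beta-1$ yields the bound. □

### 3.4. Consistency under an unknown intensity

The normalization in (8) is not available under Assumption 2. We use instead weights that vanish on an empty region and have expectation close to $1$. The following version of the construction of [16] is proved in the Appendix.

**Proposition 3.** *For every integer $J\ge1$ and every $\varepsilon>0$, there is a function $h=h_{J,\varepsilon}$ on the nonnegative integers with $h(0)=0$ and $|h|\le12^J$, such that $R(\lambda)=1-\mathbb Eh(\mathrm{Poisson}(\lambda))$ satisfies*

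$$
0\le R\le1\ \text{ on }[0,\varepsilon],\qquad|R|\le\min\big(1,2e^{-\sqrt{J\varepsilon}}\big)\ \text{ on }[\varepsilon,\infty).
$$

*If $\varepsilon\ge J$, then $h(j)=1$ for all $j\ge1$.*

For $K\ge3$, put $\delta=(\log K)^{-1/8}$, $J=\lceil\delta^{-4}\rceil$ and $h=h_{J,\delta^3}$. Cover $\mathcal D$ by disjoint grid cubes $(Q_i)_{i\in I}$ of side $\delta$, with $|I|\le C\delta^{-3}$. Write $X(Q)$ for the number of vertices in $Q$.

For $A\subset I$, let $U_A$ be the closed $\delta$-neighborhood of $\bigcup_{i\in A}Q_i$. Let $\Omega_A$ be the part of $\mathcal D$ outside the unbounded component of $\mathbb R^3\setminus U_A$. Define

$$
W_A=\prod_{i\in A}h(X(Q_i))\prod_{i\notin A}\big(1-h(X(Q_i))\big),\qquad\check s=\sum_{A\subset I}W_A\,\mathcal G1_{\Omega_A},
$$

and let $\check\mu=K^{-1}\sum_k\check s_k$. This estimate depends on neither $\rho$ nor $\Theta$.

**Theorem 4** (Consistency for $C^1$ surfaces). *Under Assumption 2, for every law of $\mathcal S_1$,*

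$$
\lim_{K,N\to\infty}\operatorname{err}(\Pi_N\check\mu)=0,
$$

*uniformly in $\rho\in(0,1]$ and in the conditional law of the intensity. No bound on the area or on the modulus of continuity of the normal is required.*

*Proof.* We have $\|\check s\|\le C(3\cdot12^J)^{|I|}=\exp(O((\log K)^{7/8}))$. So the last term of (3) tends to $0$.

Fix the surface and its intensity, and put $\zeta=2\exp(-\delta^{-1/2})$. The counts are independent. By Proposition 3,

$$
\sum_A\mathbb E_0W_A=1,\qquad\sum_A|\mathbb E_0W_A|\le(1+2\zeta)^{|I|}\le C.
$$

Call $A$ *good* if all its cubes meet $\mathcal S$ and it contains every $i$ with $\sigma(Q_i)\ge\delta^3$. If a cube of $A$ misses $\mathcal S$, then $W_A=0$. The sets that omit a given $i$ with $\sigma(Q_i)\ge\delta^3$ contribute at most $C\zeta$ to the second sum. Hence

$$
\|\mathbb E_0\check s-s\|\le C|I|\zeta+C\max_{A\text{ good}}\operatorname{vol}(\Omega_A\triangle\Omega). \tag{13}
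$$

The right-hand side is bounded and does not depend on the intensity. Its first term tends to $0$.

For small $\delta$, every ball $B(x,\delta)$ with $x\in\mathcal S$ has $\sigma$-measure at least $\delta^2$. It meets at most $27$ cubes, so it meets one with $\sigma(Q_i)\ge\delta^3$. For good $A$, the set $U_A$ therefore contains $\mathcal S$, whence $\Omega\subset\Omega_A$. Also, $U_A$ lies within $3\delta$ of $\mathcal S$. Each exterior point is joined to infinity by a path at positive distance from $\mathcal S$, so it is eventually outside all good $\Omega_A$.

Thus the maximum in (13) tends to $0$. Dominated convergence and (3) conclude the proof. □

### 3.5. Minimax rates

For $j\in\{1,2,3\}$, let $\mathfrak R_j(K,\rho)=\inf\sup\operatorname{err}(\widehat\mu)$. The infimum is over all $V^*$-valued estimates. The supremum is over all laws satisfying Assumption $j$ with $\mathcal S_1\in\Theta$ almost surely.

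**Theorem 5** (Minimax rates). *There are $r_*,L_*>0$, depending on $\mathcal D,V,\beta$, such that the following holds if $r_0\le r_*$ and $L\ge L_*$. Uniformly in $K\ge3$ and $\rho\in(0,1]$,*

$$
\mathfrak R_1\ge\frac c{\sqrt K},\qquad\mathfrak R_2\asymp\frac1{\sqrt K}+\left(\frac\rho{\log K}\right)^{\beta/2},\qquad\mathfrak R_3\asymp\frac1{\sqrt K}+\rho^{\beta/2}.
$$

*The upper bounds hold for all $r_0$ and $L$.*

*Proof.* **Local interpolation.** Suppose that $\mathcal R_a$ guides $\mathcal S$, and let $\Omega_a$ be the set enclosed by $\mathcal R_a$. By Proposition 1,

$$
1_\Omega=\Big(1-\sum_i\chi_{ai}\Big)1_{\Omega_a}+\sum_i\chi_{ai}1_{\Omega\cap Z_{ai}}. \tag{14}
$$

It is thus enough to estimate the subgraph of $g$ in each box $Z=Z_{ai}$.

Let $d$ be the dimension of the space of polynomials of degree less than $\beta$ in two variables. Inside the unit square, fix $d$ small disjoint equal squares around a unisolvent set. If they are small enough, interpolation at one point from each is well posed, with uniformly bounded Lagrange polynomials.

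Consider a dyadic square $Q\subset[-r,r]^2$ of level $\ell$, with side $r_\ell=2r2^{-\ell}$. Its *probes* are the rescaled copies of these $d$ squares in $Q$, multiplied by $[-r,r]$. Given a point of $\mathcal S$ in each probe, let $g_Q$ be the interpolating polynomial. Let $f_Q$ be the indicator of $\{(y,z)\in Z:y\in Q,\ z<g_Q(y)\}$. Taylor's formula gives $|g_Q-g|\le Cr_\ell^\beta$ on $Q$, so

$$
\|f_Q-1_{\Omega\cap Z}1_{\{y\in Q\}}\|_{L^1}\le Cr_\ell^{\beta+2}. \tag{15}
$$

**Upper bound on $\mathfrak R_3$.** We may assume that $\rho$ is small, since the zero estimate has bounded error. Every crossed gate then contains a vertex. By (G2), we can select the first $a$ whose gates all contain a vertex. By (G1), $\mathcal R_a$ guides $\mathcal S$.

Use the level whose probes have width in $[3\sqrt\rho,6\sqrt\rho)$. Every probe contains a vertex. Hence (14) and (15) estimate $1_\Omega$ with $L^1$ error at most $C\rho^{\beta/2}$. Apply $\mathcal G$ and (3).

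**Upper bound on $\mathfrak R_2$.** Let $J$ be the largest integer with $12^{(2d+mn)J}\le K^{1/4}$. We may assume that $K$ is large, so that $1\le J\asymp\log K$. Split the vertices uniformly into $mn+2$ conditionally independent processes: one for each gate, one for even levels and one for odd levels.

Suppose that $\mathcal R_a$ guides $\mathcal S$, and work in $Z_{ai}$. In the process assigned to it, each probe of level $\ell$ or $\ell-1$ has mean count at least $\varepsilon_\ell=c_14^{-\ell}/\rho$, for a constant $c_1>0$. Let $\ell_*$ be the first level with $\varepsilon_{\ell_*}\le1/J$.

In each occupied probe, select a vertex uniformly. For the analysis only, give each empty probe a point drawn from its normalized intensity. The selected point is then independent of the count of its probe.

For $Q$ of level $\ell$ with parent $Q'$, let $\Delta_Q=f_Q-f_{Q'}1_{\{y\in Q\}}$. Let $H_Q$ be the product of the values of $h_{J,\varepsilon_\ell}$ at the counts of the probes of $Q$ and $Q'$. At level $0$, omit the parent. Define

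$$
\widetilde f_{ai}=\sum_{\ell\le\ell_*}\ \sum_{Q\text{ of level }\ell}H_Q\Delta_Q.
$$

This is computable from the data, because $H_Q=0$ if one of the probes involved is empty.

The variables $H_Q$ and $\Delta_Q$ are independent. By Proposition 3 and (15),

$$
|\mathbb E_0H_Q-1|\le Ce^{-\sqrt{J\varepsilon_\ell}},\qquad\|\Delta_Q\|_{L^1}\le Cr_\ell^{\beta+2}.
$$

The unweighted sum of the $\Delta_Q$ telescopes. Since $r_\ell^2\asymp(\rho/J)\,J\varepsilon_\ell$ and the sequence $J\varepsilon_\ell$ is geometric,

$$
\|\mathbb E_0\widetilde f_{ai}-1_{\Omega\cap Z_{ai}}\|_{L^1}\le C\Big(\frac\rho J\Big)^{\beta/2}\Big[1+\sum_\ell(J\varepsilon_\ell)^{\beta/2}e^{-\sqrt{J\varepsilon_\ell}}\Big]\le C\Big(\frac\rho J\Big)^{\beta/2}. \tag{16}
$$

Moreover, $|H_Q|\le1$ unless $\varepsilon_\ell<J$, in which case $r_\ell^2\le C\rho J$. Hence

$$
\|\widetilde f_{ai}\|_{L^1}\le C+C(\rho J)^{\beta/2}12^{2dJ}. \tag{17}
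$$

Let $\widetilde f_a$ be obtained by inserting the $\widetilde f_{ai}$ in (14). A crossed gate has mean count at least $\varepsilon=c_2/\rho$ in its own process, for a constant $c_2>0$. For every gate, let $\widetilde q_{ai}$ be the value of $h_{J,\varepsilon}$ at this count. Set

$$
\widetilde s=\sum_a\pi_a(\widetilde q)\,\mathcal G\widetilde f_a.
$$

By (G1), only guiding surfaces contribute. The weights are independent of the $\widetilde f_a$, and their expectations $\pi_a(\mathbb E_0\widetilde q)$ are bounded. By (G2), (5) and Proposition 3, these expectations sum to $1+O(e^{-\sqrt{c_2J/\rho}})$. With (16), this yields

$$
\|\mathbb E_0\widetilde s-s\|\le C(\rho/J)^{\beta/2}.
$$

If $\varepsilon\ge J$, then $|\pi_a(\widetilde q)|\le1$. Otherwise $\rho J>c_2$ and $|\pi_a(\widetilde q)|\le C12^{mnJ}$. In both cases, (17) gives $\|\widetilde s\|\le C+C(\rho J)^{\beta/2}K^{1/4}$. Since $J^\beta\le CK^{1/4}$, inequality (3) proves the upper bound.

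**Lower bounds.** We use Le Cam's two-point bound. If two admissible laws yield data at total variation distance at most $1/2$, then the minimax error is at least a quarter of the distance between their templates.

Take a smooth convex surface in the interior of $\mathcal B$ that contains a flat square $\Sigma$. Divide $\Sigma$ into square cells of side $\delta$, with corners $y_j$. Replace the $j$th cell with the graph of $\xi_j\delta^\beta\psi((y-y_j)/\delta)$ in the outer direction. Here $\xi_j=\pm1$, and $\psi\ge0$ is a fixed, small, nonzero smooth function supported in $(0,1)^2$.

These perturbations are uniformly small in $\mathrm{Lip}(\beta)$. So all the resulting surfaces lie in $\mathcal B$ and in $\Theta(\beta,r_*,L_*)$, for suitable $r_*,L_*$. Each perturbed cell has area at most $2\delta^2$. Changing one sign from $-1$ to $1$ increases $s(w_0)$ by at least $c\delta^{\beta+2}$.

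First, fix two such surfaces with distinct currents. Draw the first with probability $1/2+c/\sqrt K$ under one law and $1/2-c/\sqrt K$ under the other, with the same sampling rule. Pinsker's inequality gives the lower bound $c/\sqrt K$ in all three models.

For $\mathfrak R_3$, take $\delta\asymp\sqrt\rho$ with $2\delta\le\sqrt\rho$. Use as vertices the corners of the cells and a $\sqrt\rho$-net of the rest of the surface. The two surfaces with constant signs give identical data. Their currents differ by at least $c\rho^{\beta/2}$.

For $\mathfrak R_2$, we may assume $K\ge1/\rho$, since $K^{-1/2}$ dominates otherwise. Let $J=\lceil C_1\log K\rceil$, with $C_1$ chosen below. Put $\varepsilon=1/(40J)$ and $B=J/20$. Take $\delta^2\asymp\rho/J$ with $2\delta^2\le\rho\varepsilon$.

Let $u_0,\dots,u_J$ be the extremal points of the Chebyshev polynomial $T_J$, transported to $[\varepsilon,B]$. Let $l_0,\dots,l_J$ be the values at $0$ of their Lagrange polynomials. These values alternate in sign, as do those of $T_J$ at its extremal points. Using $T_J(1+2v)\le e^{2J\sqrt v}$ for $v\ge0$, we get

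$$
S:=\sum_i|l_i|=T_J\Big(1+\frac{2\varepsilon}{B-\varepsilon}\Big)\le e^2.
$$

The signed measure $\varsigma$ with mass $l_i/S$ at $u_i$ is such that $|\varsigma|$ is a probability measure, and

$$
\int d\varsigma\ge e^{-2},\qquad\int u^j\,d\varsigma(u)=0\quad(1\le j\le J). \tag{18}
$$

We define two laws $P_\pm$. Independently in each cell, draw $u$ from $|\varsigma|$ and set $\xi=\pm\operatorname{sign}\varsigma(\{u\})$. Give the perturbed cell the constant intensity of total mass $u$. Elsewhere, use the intensity $1/\rho$. Assumption 2 holds, and by (18) the templates differ by at least $c\delta^\beta$.

The vertices of a cell are generated, by the same rule under both laws, from their number and, if that number is positive, from $\xi$. The total variation distance for one cell is therefore at most

$$
\sum_{j\ge1}\left|\int e^{-u}\frac{u^j}{j!}\,d\varsigma(u)\right|\le\sum_{t>J}\frac{(2B)^t}{t!}\le\sum_{t>J}\Big(\frac e{10}\Big)^t\le e^{-J}.
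$$

The first inequality follows by expanding $e^{-u}$ and using (18). The sample contains at most $CKJ/\rho\le CK^2J$ independent cells. For $C_1$ large, the total distance is at most $1/2$. Hence $\mathfrak R_2\ge c(\rho/\log K)^{\beta/2}$. □

## 4. Discussion

Whether the condition $\rho\to0$ of [7] is needed depends on how the vertices are placed. At fixed precision and on the classes of Theorem 5, the minimax error stays bounded below for arbitrary vertices. It is of order $(\log K)^{-\beta/2}$ for Poisson vertices of unknown intensity. It is polynomially small for uniform Poisson vertices. In the last two cases, the individual terms $\widehat s_k$ need not be close to the currents $s_k$. Only their expectations are.

For uniform vertices at fixed $\rho$, under the hypotheses of Theorems 3 and 5, the optimal exponent lies between $\frac12-\frac1{4\beta-2}$ and $\frac12$. We have not closed this gap. The degree of formula (6) comes from a net of $\Theta$ and may be very large, as may the constants and the power of the logarithm. A formula of low degree would be needed in applications.

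Our estimates require closed connected surfaces and vertices that lie exactly on them. As in [7], the template is the mean current, and no deformations are factored out. Factoring them out raises separate consistency problems [8].

## Appendix A: Proofs of the supporting propositions

*Proof of Proposition 1.* Let $\alpha_0=\min(1,\gamma)$. The functions in the definition of $\Theta$ satisfy $|g(y)|\le C|y|^{1+\alpha_0}$ and $|\nabla g(y)|\le C|y|^{\alpha_0}$. The constants below do not depend on $r$, which we take small.

Let $x'\in\mathcal R$ have outer normal $\nu'$, and choose $x\in\mathcal S$ with $|x-x'|\le r^2$. For a unit vector $v\perp\nu'$, the point $x'+rv$ is within $Cr^{1+\alpha_0}$ of $\mathcal R$, hence of $\mathcal S$. The chart of $\mathcal S$ at $x$ then gives $|\langle rv,\nu(x)\rangle|\le Cr^{1+\alpha_0}$. Thus $\nu(x)=\pm\nu'+O(r^{\alpha_0})$.

That chart covers the box $Z$ at $x'$. By the implicit function theorem, $\mathcal S\cap Z$ is a graph over $[-r,r]^2$ in the frame at $x'$, with

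$$
|g|\le Cr^{1+\alpha_0},\qquad|\nabla g|\le Cr^{\alpha_0},\qquad\|g\|_{\mathrm{Lip}(\beta)}\le C.
$$

The set $\Omega\cap Z$ is one of the two sides of this graph.

A point of $\mathcal S$ within $r$ of $\mathcal R$ lies in such a box, so it is in fact within $Cr^{1+\alpha_0}$ of $\mathcal R$. Since $\mathcal S$ is connected, all of it is within $Cr^{1+\alpha_0}\le r/10$ of $\mathcal R$.

It remains to identify the side. Let $\Omega'$ be the set enclosed by $\mathcal R$. For $x\in\mathbb R^3$, let $\varrho(x)$ be the fraction of the volume of $B(x,r/10)$ occupied by $\Omega\triangle\Omega'$.

* If $\operatorname{dist}(x,\mathcal R)>r/5$, the ball meets neither surface, and $\varrho(x)\in\{0,1\}$.
* Otherwise, the ball lies in the box at a nearest point of $\mathcal R$. Then $\varrho(x)=O(r^{\alpha_0})$ if $\Omega$ is the lower side in that box, and $\varrho(x)=1-O(r^{\alpha_0})$ if it is the upper side.

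The function $\varrho$ is continuous, vanishes far away and never equals $1/2$. So $\varrho<1/2$ everywhere, which proves both claims. □

*Proof of Proposition 2.* Working componentwise, take $f$ scalar with $\|f\|_{\mathrm{Lip}(\gamma)}\le1$, and let $\Psi$ be a component of $\Psi_{ai}$. Put

$$
I(\delta)=\delta^{-2}\iint f(x)\Psi\Big(\frac{x'-x}\delta\Big)d\sigma(x')\,d\sigma(x),\qquad I(0)=\int f(x)\int_{\nu(x)^\perp}\Psi(v)\,dv\,d\sigma(x).
$$

By (7), we must show that the $M$th finite difference of $I$ at $0$, with step $\delta$, is $O(\delta^{2\gamma})$.

Extend $f$ to $\mathbb R^3$ with comparable norm. By a fixed partition of unity, we may assume that it is supported in $B(x_0,r_0/4)$ for some $x_0\in\mathcal S$. In the chart at $x_0$, put

$$
u=\nabla g,\qquad\omega=\sqrt{1+|u|^2},\qquad v_0(y)=f(y,g(y))\,\omega(y).
$$

These functions are bounded in $\mathrm{Lip}(\gamma)$, and $v_0$ has bounded support. For $0\le\delta\le M\delta_0$, a change of variables gives

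$$
I(\delta)=\int_{|h|\le1}\int_{\mathbb R^2}v_0(y)\,\omega(y+\delta h)\,\Psi\big(h,\langle h,\bar u\rangle\big)\,dy\,dh,\qquad\bar u=\int_0^1u(y+\tau\delta h)\,d\tau. \tag{19}
$$

Fix $h$; all bounds below are uniform in it. Write $\gamma=\kappa+\alpha$ as in Section 2.1, so that $M=2\kappa+2$. Let $\partial$ be the derivative along $h$. By a *term of order $j$*, we mean a function

$$
A(\delta)=\int\int_{\mathbb R^2}G(\bar u)\prod_{i=0}^{i_*}(\partial^{m_i}v_i)(y+\tau_i\delta h)\,dy\,d\varpi(\tau_0,\dots,\tau_{i_*}).
$$

Here $G$ is smooth, the $v_i$ are bounded in $\mathrm{Lip}(\gamma)$, and $\varpi$ is a finite signed measure on $[0,1]^{i_*+1}$. The orders satisfy $m_i\le\kappa$ and $\sum_im_i\le j$. The inner integral of (19) is a term of order $0$.

Suppose that $j<2\kappa$. Then at most one index $i$ has $m_i=\kappa$. If there is one, translate $y$ by $-\tau_i\delta h$, so that this factor no longer depends on $\delta$. All other factors, and $u$, are $C^1$. We may therefore differentiate in $\delta$ and translate back.

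Differentiating a factor raises its order by one. Differentiating $G(\bar u)$ adds a component of $\partial u$ as a new factor, with one more integration variable. So $A'$ is a finite sum of terms of order $j+1$. By induction, the derivative of order $2\kappa$ of the inner integral is a finite sum of terms of order $2\kappa$.

In such a term, $u$ and all the factors are bounded and $\alpha$-Hölder. When $\delta$ is replaced with $\delta\pm t$, the factors and $\bar u$ change by $O(t^\alpha)$. Expand the integrand to first order in these changes. Up to $O(t^{2\alpha})$, the difference $A(\delta+t)+A(\delta-t)-2A(\delta)$ is a finite sum of integrals, over the parameters $\tau$, of expressions

$$
\int a(y)\big[b(y+v)+b(y-v)-2b(y)\big]dy=-\int\big[a(y+v)-a(y)\big]\big[b(y+v)-b(y)\big]dy.
$$

Here $|v|\le t$, the functions $a$ and $b$ are bounded in $\mathrm{Lip}(\alpha)$, and one of them has bounded support. Each expression is thus $O(t^{2\alpha})$.

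Consequently, the second differences of $I^{(2\kappa)}$ with step $\delta$ are $O(\delta^{2\alpha})$. The difference of $I$ of order $2\kappa+2$ is an integral of such second differences over $[0,\delta]^{2\kappa}$. It is therefore $O(\delta^{2\kappa+2\alpha})=O(\delta^{2\gamma})$. □

*Proof of Proposition 3.* If $\varepsilon\ge J$, the stated choice gives $R(\lambda)=e^{-\lambda}$, which satisfies the bounds. Otherwise, set

$$
P(\lambda)=\frac{T_J(1+2(\varepsilon-\lambda)/J)}{T_J(1+2\varepsilon/J)},\qquad h(j)=1-P^{(j)}(0).
$$

Then $h(0)=0$ and $R(\lambda)=e^{-\lambda}P(\lambda)$. On $[0,\varepsilon]$, we have $0<P\le1$.

Recall that $T_J(1+2v)=\cosh(2J\operatorname{arsinh}\sqrt v)$ for $v\ge0$. The denominator of $P$ is thus at least $\cosh\sqrt{J\varepsilon}$. The numerator has modulus at most $1$ on $[\varepsilon,\varepsilon+J]$. At $\lambda=\varepsilon+J(1+v)$, its modulus is at most $e^{2J\sqrt v}\le e^\lambda$. Hence $|R|\le1/\cosh\sqrt{J\varepsilon}$ on $[\varepsilon,\infty)$.

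Finally, on the complex circle $|\lambda|=J$, the argument of the numerator has modulus at most $5$. The recurrence for $T_J$ gives $|P|\le11^J$ there. By Cauchy's inequality, $|P^{(j)}(0)|\le j!\,J^{-j}11^J\le11^J$ for $j\le J$, and higher derivatives vanish. So $|h|\le12^J$. □
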